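# Learning Each Unknown Stochastic Shortest-Path Problem at Its Known-Kernel Rate

Claude

*Autonomous unpublished manuscript*

*Total-reward feedback, non-oblivious opponents and long runs, up to one logarithm*

## Abstract

An agent repeatedly crosses a Markov decision process with $L$ layers and $N$ state-action pairs. The rewards are set by an opponent that may react to the past. After each episode the agent sees its trajectory and its total reward, a number in $[0,L]$. We ask how much the agent loses by not knowing the transition kernel $P$, for each $P$ separately. The answer is governed by

$$\Phi(P)=\max_\pi\sum_{x,a}\sqrt{\mu_\pi(x)\,\pi(a|x)\,(1-\pi(a|x))},$$

where $\mu_\pi(x)$ is the probability that policy $\pi$ visits $x$. We give a single algorithm, which is told nothing about $P$, whose regret over $T$ episodes is $\mathcal O(L\Phi(P)\sqrt T\ln(NT))+\mathrm{poly}(N,\ln T)\,T^{2/5}$. Conversely, even an agent that knows $P$ can be forced to have expected regret $\Omega(L(\Phi(P)\sqrt T-NL))$. Hence, once $T$ exceeds a polynomial in $N$ and $1/\Phi(P)$, ignorance of the dynamics costs at most a logarithmic factor on every kernel. The lower bound uses a non-oblivious opponent. For oblivious opponents we prove it only up to the ratio between the largest and smallest probability of visiting a state.

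## 1 Introduction

Suppose that a sender routes packets through an overlay network. At each relay it selects a next hop, the underlying network moves the packet at random, and at the destination a single end-to-end quality figure is measured. The quality of the links depends on other users, who may respond to the sender's earlier traffic. Networks of equal size can differ greatly in difficulty, because some relays offer no real choice and others can hardly be reached. A sender with an exact model could design its learning rule around these features. We show that, in the long run, a sender with no model can do almost as well.

The formal setting is the online loop-free stochastic shortest-path (O-SSP) problem of Neu, György and Szepesvári (2010). They place one bandit learner in each state and feed it with sums of rewards along the trajectory. Their bounds depend on the known kernel through the smallest visitation probability $\alpha$ or through a visitation ratio $\kappa$, and both $1/\alpha$ and $\kappa$ can be exponentially large. They point to this dependence, and to unknown transitions, as matters for further work. The literature since then has mostly dealt with both by taking the worst case over all kernels of a given size. Here we keep the dependence on the kernel, determine what it should be, and attain it without knowing the kernel.

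Our main result is Theorem 6. If the total reward of an episode lies in $[0,L]$, an algorithm that observes only trajectories and total rewards has, with high probability, regret $\tilde{\mathcal O}(L\Phi(P)\sqrt T)$ plus a term of order $T^{2/5}$. This holds for every kernel and every non-oblivious opponent, with no reachability assumption.

Theorem 4 shows that the leading term is optimal for that same kernel up to a logarithm, even among agents that know it. Such agents gain at most further logarithmic factors from seeing the individual rewards, if the opponent is only required to keep each reward to go in $[0,L]$. If they see the individual rewards and each reward lies in $[0,1]$, our bounds differ by an additional factor $L$. For oblivious opponents they differ by an additional factor $\kappa$ (Theorem 5). All these comparisons require $T$ to exceed a polynomial of high degree (Corollary 7).

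Earlier work falls into two groups. In the first, the reward of each visited pair is observed. Zimin and Neu (2013) obtained the worst-case rate $\tilde{\mathcal O}(\sqrt{LNT})$ for known transitions, and Jin et al. (2020) proved $\tilde{\mathcal O}(L|\mathcal X|\sqrt{|\mathcal A|T})$ for unknown ones. The extra $\sqrt{|\mathcal X|}$ was removed by Kulkarni et al. (2026), and by Levy et al. (2026) with a model-free method. Li and Tsuchiya (2026) and Zhang (2026) reached the worst-case optimal leading term $\tilde{\mathcal O}(L\sqrt{NT})$. These bounds are expressed through the size of the problem only. Our leading term is smaller when $\Phi\ll\sqrt N$, and it is at most $\sqrt L$ times larger, with weaker feedback.

In the second group only the total reward is observed (Cohen et al., 2021). Lancewicki and Mansour (2025) showed that the worst-case rate is $\tilde\Theta(L^{3/2}\sqrt{NT})$ for known transitions. For unknown transitions their bound, like that of Ito et al. (2025), is linear in $|\mathcal X|$. Since $\Phi\le\sqrt{LN}$, Theorem 6 closes this gap for large $T$ as a special case. For known deterministic graphs, Maiti et al. (2025) gave a bound against adaptive opponents that is nearly optimal in terms of the numbers of edges and paths. Closest to our functional is the work of Ito et al. (2025). They noticed the factor $1-\pi(a|x)$ in the variance of the natural estimate, and their learning rates for known transitions track sums of the kind that define $\Phi$.

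The main obstacle is that importance weights computed from an estimated kernel are wrong by amounts of order $T^{-1/2}$. An adaptive opponent can align the rewards with these errors. Paying for them through confidence widths gives a $\sqrt T$ term whose coefficient depends on the number of transition parameters. Our observation is that the errors, though unknown, change slowly. We use a doubly robust estimate (see Dudík et al., 2011) whose baseline is a running average of returns. The baseline need not be accurate, and against an adversary it cannot be. But its errors telescope, so summation by parts removes the first-order bias.

Li and Tsuchiya (2026) and Zhang (2026) also correct model error with value estimates, inside methods that optimize over occupancy measures. The other ingredients of our algorithm are borrowed:

- the multi-rate Prod forecaster of Gaillard et al. (2014);
- the dilated bonuses of Luo et al. (2021);
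- the idea of tying bonuses to learning rates, from Dann et al. (2023).

## 2 Problem definition

The state space is a disjoint union $\mathcal X=\mathcal X_0\cup\dots\cup\mathcal X_L$ with $\mathcal X_0=\{x_0\}$ and $\mathcal X_L=\{x_L\}$. We write $l_x$ for the layer of $x$. Each $x\ne x_L$ has a finite nonempty action set $\mathcal A(x)$, and $P(\cdot|x,a)$ is a distribution on the next layer. Let $\mathcal E$ be the set of state-action pairs and $N=|\mathcal E|$, so that $L\le N$.

A policy $\pi$ visits $x$ with probability $\mu_\pi(x)$. Its occupancy measure is $\mu_\pi(x,a)=\mu_\pi(x)\pi(a|x)$. The occupancy measures form a convex polytope.

In episode $t$ the agent commits to a policy $\pi_t$. The opponent, who may use the whole past and $\pi_t$, then chooses $r_t:\mathcal E\to\mathbb R$. A trajectory $u_t$ is drawn from $\pi_t$ and $P$. The agent observes $u_t$ and

$$Y_t=\frac1L\sum_{e\in u_t}r_t(e).$$

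We assume that $Y_t\in[0,1]$ for every trajectory that is possible under $P$. We write $\mathbb E_t$ for expectation given everything determined before $u_t$ is drawn, and $\mu_t=\mu_{\pi_t}$. The regret is

$$\hat L_T=\max_\pi\sum_{t=1}^T\sum_{e\in\mathcal E}(\mu_\pi(e)-\mu_t(e))\,r_t(e).$$

For $f:\mathcal E\to\mathbb R$, define the centered function

$$(J_tf)(x,a)=f(x,a)-\sum_{a'}\pi_t(a'|x)f(x,a').$$

Let $U_t(e)=\mathbb E_t[Y_t\mid e\in u_t]\in[0,1]$, with $U_t(e)=0$ if $\mu_t(e)=0$. The following is the regret decomposition of Even-Dar et al. (2009) and Neu et al. (2010), in the form given by Lancewicki and Mansour (2025).

**Lemma 1** *If $\pi_t$ gives positive probability to all actions, then for every policy $\pi$,*

$$\sum_e(\mu_\pi(e)-\mu_t(e))r_t(e)=L\sum_e\mu_\pi(e)(J_tU_t)(e).$$

**Proof:** Let $q_t$ be the action-value function of $\pi_t$ for the reward $r_t$. By the Bellman equations, $\sum_e\mu_\pi(e)(J_tq_t)(e)$ telescopes to the left-hand side. At a reachable state $x$, the difference $LU_t(x,a)-q_t(x,a)$ is the expected reward collected before $x$, given that $x$ is visited. It does not depend on $a$, so $J_tq_t=LJ_tU_t$ at $x$. ■

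Put $\varphi_\pi(x,a)=\mu_\pi(x,a)(1-\pi(a|x))$, so that $\Phi=\Phi(P)=\max_\pi\sum_e\sqrt{\varphi_\pi(e)}$. A *decision state* is a reachable state with at least two actions. Only decision states contribute to $\Phi$.

**Lemma 2** *(i) For any policies $\pi_1,\dots,\pi_T$, we have $\sum_e\sqrt{\sum_t\varphi_{\pi_t}(e)}\le\Phi\sqrt T$.*

*(ii) Let $\pi^\circ$ attain $\Phi$ and let $\mu^\circ$ be its occupancy measure. Let $\mathcal E^\circ$ consist of the pairs at decision states, omitting at each state one action $a^\circ(x)$ that is most likely under $\pi^\circ$. Then $\mu^\circ>0$ on $\mathcal E^\circ$, and*

$$\sum_{e\in\mathcal E^\circ}\sqrt{\mu^\circ(e)}\ge\frac\Phi2,\qquad\sum_{e\in\mathcal E^\circ}\frac{\mu_\pi(e)}{\sqrt{\mu^\circ(e)}}\le3\Phi\quad\text{for all }\pi.$$

**Proof:** As a function of the occupancy measure, $\varphi(x,a)=\mu(x,a)-\mu(x,a)^2/\sum_{a'}\mu(x,a')$ is concave. Part (i) is therefore Jensen's inequality.

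For (ii), let $F=\sum_e\sqrt{\varphi(e)}$. At $\mu^\circ$ we have $\varphi>0$ at every decision state. Otherwise, mixing in the occupancy measure of the uniform policy with weight $\epsilon$ would gain order $\sqrt\epsilon$ and lose only order $\epsilon$.

The first inequality follows from $\varphi(x,a)\le\mu^\circ(x,a)$ and $\varphi(x,a^\circ(x))\le\sum_{a\ne a^\circ(x)}\mu^\circ(x,a)$. For the second, at decision states we have

$$\frac{\partial F}{\partial\mu(x,a)}(\mu^\circ)=\sum_{a'}\frac{(\mathbb I_{a=a'}-\pi^\circ(a'|x))^2}{2\sqrt{\varphi_{\pi^\circ}(x,a')}}\ge\frac{(1-\pi^\circ(a|x))^{3/2}}{2\sqrt{\mu^\circ(x,a)}}.$$

Since $\mu^\circ$ is a maximizer and $F$ is homogeneous of degree $1/2$, we have $\langle\nabla F(\mu^\circ),\mu_\pi\rangle\le\langle\nabla F(\mu^\circ),\mu^\circ\rangle=\Phi/2$. It remains to use that $\pi^\circ\le1/2$ on $\mathcal E^\circ$ and that $2^{3/2}\le3$. ■

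We use the Hellinger distance $\mathsf H(p,q)=\|\sqrt p-\sqrt q\|_2$. It dominates the total variation distance. Its square is subadditive over product measures and is at most the Kullback–Leibler divergence.

## 3 Sequential prediction with action-dependent learning rates

Each state will run the following variant of the forecaster of Gaillard et al. (2014). Every action $a$ in a finite set $\mathcal A$ has an inverse learning rate $B_t(a)>0$, nondecreasing in $t$, and a weight $w_t(a)$ with $w_1(a)=1$. The forecaster plays $\pi_t(a)\propto w_t(a)/B_t(a)$, receives a vector $g_t$, and sets

$$w_{t+1}(a)=\max\Big\{w_t(a)\Big(1+\frac{g_t(a)}{B_t(a)}\Big),\ \frac1T\Big\}.\tag{1}$$

**Lemma 3** *Suppose that $\sum_a\pi_t(a)g_t(a)=0$ and $|g_t|\le B_t/2$ for all $t$. Then for all $a$ and $s\le T$,*

$$\sum_{t=s}^T\Big(\frac{g_t(a)}{B_t(a)}-\frac{g_t(a)^2}{B_t(a)^2}\Big)\le\ln(2|\mathcal A|T).$$

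**Proof:** The multiplicative step preserves $\sum_aw_t(a)$, and taking the maximum adds at most $|\mathcal A|/T$. Thus all weights lie in $[1/T,2|\mathcal A|]$. Since $y-y^2\le\ln(1+y)$ for $|y|\le1/2$, the sum is at most $\ln(w_{T+1}(a)/w_s(a))$. ■

Bounds on all suffix sums can be converted into an unweighted bound. With $B_0=0$ we have $\sum_ty_t=\sum_s(B_s-B_{s-1})\sum_{t\ge s}y_t/B_t$, and hence

$$\sum_{t=s}^T\frac{y_t}{B_t}\le c\ \text{ for all }s\quad\Longrightarrow\quad\sum_{t=1}^Ty_t\le cB_T.\tag{2}$$

## 4 Lower bounds for O-SSP with known transitions

This section sets the benchmark for our algorithm. The agent knows $P$ and may randomize. We treat three settings, each with its own scale $G$. Let $\nu=\lfloor\log_2L\rfloor+1$.

| Setting | Feedback besides $u_t$ | Constraint on the opponent | $G$ |
|---|---|---|---|
| (A) | the total reward | $r_t(e)\in[0,1]$ | $L/2$ |
| (B) | each reward on $u_t$ | $r_t(e)\in[0,1]$ | $1/2$ |
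| (C) | each reward on $u_t$ | every reward to go lies in $[0,L]$ | $L/(2\nu^{3/2})$ |

**Theorem 4** *In each setting, for every kernel $P$, every $T$ and every agent, some non-oblivious opponent forces*

$$\mathbb E[\hat L_T]\ge\frac G{512}\big(\Phi(P)\sqrt T-NL\big).$$

**Remark:** The opponent hides a random reward vector and keeps subtracting the agent's posterior mean of it. The agent then gains nothing, while the best policy in hindsight collects what remains unlearned. A related device, withdrawing the advantage of frequently played arms, appears in Bacchiocchi et al. (2026). The shared noise in (A) follows Cohen et al. (2017), and the noise in (C) is the multi-scale walk of Dekel et al. (2014).

**Proof:** *Step 1: the noise.* The rewards have the form

$$r_t(x,a)=\xi_{t,l_x}+G\theta_t(x,a),\qquad|\theta_t|\le\frac1{2L},\tag{3}$$

with i.i.d. vectors $\xi_t$. The noise adds the same amount to the value of every policy. We choose it so that the constraint on the opponent holds, together with the following property.

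> (∗) Changing the reward of one pair on the trajectory by $Gs$ changes the law of the feedback by at most $10s^2$ in squared Hellinger distance.

Let $\zeta_0,\zeta_1,\dots$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. The derivative of the square root of this density has squared $L^2$ norm at most $5/2$. A shift by $s$ therefore costs at most $5s^2/2$ in $\mathsf H^2$.

In (A) take $\xi_l=1/2+\zeta_0/4$, and in (B) take $\xi_l=1/2+\zeta_l/4$. In both cases the change in (∗) amounts to shifting one $\zeta$ by $2s$.

In (C), let $p(i)$ be $i$ with its lowest nonzero binary digit cleared. Set $W_0=0$ and $W_i=W_{p(i)}+\zeta_i$, so that $|W_i|\le\nu$. Define $\xi$ by

$$\sum_{l\ge L-i}\xi_l=\frac L2+\frac{LW_i}{4\nu},\qquad 1\le i\le L.$$

Changing the reward in layer $L-j$ amounts to shifting those $\zeta_i$ with $p(i)<j\le i$, each by $2s/\sqrt\nu$. There are at most $\nu$ such indices, so (∗) holds. The constraints on the opponent follow from (3) in all three cases.

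*Step 2: a testing bound.* Let $\mathcal H_t$ be the history of policies, trajectories and feedback through episode $t$. Let $N_e$ be the total number of visits to $e$. Suppose that two laws $Q,Q'$ of $\mathcal H_T$ have the same conditional feedback distributions except in episodes that visit $e$, where they differ by at most $\gamma$ in $\mathsf H^2$. Then, for every $M>0$,

$$\mathrm{TV}(Q,Q')\le\sqrt{\gamma M}+Q(N_e>M).\tag{4}$$

To see this, assume $\gamma\le2$ without loss of generality, and stop the history just before the feedback of visit number $\lfloor M\rfloor+1$. By backward induction over episodes, the affinity $1-\mathsf H^2/2$ of the stopped laws is at least $(1-\gamma/2)^{\lfloor M\rfloor}\ge1-\gamma M/2$. So the stopped histories can be coupled to agree except with probability $\sqrt{\gamma M}$. When they agree and $N_e\le M$, the complete histories agree.

*Step 3: the opponent.* With the notation of Lemma 2, let

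$$\epsilon_e=\frac1{128\sqrt{T\mu^\circ(e)}},\qquad\mathcal E'=\Big\{e\in\mathcal E^\circ:\epsilon_e\le\frac1{4L}\Big\}.$$

The opponent draws independent uniform signs $\sigma_e$ for $e\in\mathcal E'$. It plays

$$\theta_t(e)=\epsilon_e\big(\sigma_e-\mathbb E[\sigma_e\mid\mathcal H_{t-1}]\big)$$

on $\mathcal E'$, and $\theta_t=0$ elsewhere. Given $\mathcal H_{t-1}$, the policy $\pi_t$ is independent of $\sigma$. Hence $\mathbb E\langle\mu_t,\theta_t\rangle=0$.

Let $\Delta_e=\mathbb E\big|\mathbb E[\sigma_e\mid\mathcal H_T,\sigma_{-e}]\big|$. This is the total variation distance between the laws of $\mathcal H_T$ under $\sigma_e=\pm1$, averaged over the other signs $\sigma_{-e}$. Apply (4) in both directions with $\gamma=40\epsilon_e^2$ and $M=24T\mu^\circ(e)$, and then Markov's inequality. This gives

$$\Delta_e\le\frac14+\frac{\mu^{\rm av}(e)}{24\mu^\circ(e)},\tag{5}$$

where $\mu^{\rm av}=\frac1T\sum_t\mathbb E\mu_t$ is an occupancy measure.

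*Step 4: a comparator that is independent of the history.* List $\mathcal E'$ as $e_1,e_2,\dots$, with earlier layers first, and write $\sigma_i=\sigma_{e_i}$. We construct signs $s_i$ in decreasing order of $i$.

Let $\mathcal G_i$ be generated by $\mathcal H_T$ and $(\sigma_j,s_j)_{j>i}$. Using fresh randomness, and conditionally on $\mathcal G_i$, couple $\sigma_i$ maximally with a uniform sign $s_i$. By Jensen's inequality,

$$\mathbb E[s_i\sigma_i]=1-\mathbb E\big|\mathbb E[\sigma_i\mid\mathcal G_i]\big|\ge1-\Delta_{e_i}.$$

Each $s_i$ is independent of $\mathcal G_i$. Consequently the $s_i$ are i.i.d. and independent of $\mathcal H_T$, and $(s_j)_{j<i}$ is independent of $(s_i,\sigma_i)$. Put $s_e=0$ for $e\notin\mathcal E'$.

The policy $\pi^\circ$ can be implemented as follows. At a decision state $x$, scan the actions other than $a^\circ(x)$ in an order consistent with the list. Stop at $a$ with the appropriate conditional probability $h(x,a)$, and play $a^\circ(x)$ if the scan never stops. Because $a^\circ(x)$ is a most likely action, $h\le1/2$.

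Let $\pi^s$ use the stopping probabilities $h(e)(1+s_e)$ instead. Then $\mu_{\pi^s}(e_i)=Z_i(1+s_i)$, where $Z_i$ is a multi-affine function of $(s_j)_{j<i}$. In particular $\mathbb EZ_i=\mu^\circ(e_i)$. The independence properties give

$$\mathbb E[\mu_{\pi^s}(e_i)\sigma_i]=\mu^\circ(e_i)\,\mathbb E[s_i\sigma_i],\qquad\mathbb E\big[\mu_{\pi^s}(e_i)\,\mathbb E[\sigma_i\mid\mathcal H_{t-1}]\big]=0.$$

The best policy in hindsight is at least as good as $\pi^s$. Pairs in $\mathcal E^\circ\setminus\mathcal E'$ have $\sqrt{\mu^\circ(e)}<L/(32\sqrt T)$. So (5) and Lemma 2(ii) yield

$$\mathbb E[\hat L_T]\ge GT\sum_{e\in\mathcal E'}\epsilon_e\mu^\circ(e)(1-\Delta_e)\ge\frac{G\sqrt T}{128}\Big[\frac34\Big(\frac\Phi2-\frac{NL}{32\sqrt T}\Big)-\frac\Phi8\Big],$$

which implies the claim. ■

Under the bounded-ratio condition of Neu et al. (2010), a standard testing argument shows that the opponent need not adapt. Let $\alpha(x)=\min_\pi\mu_\pi(x)$ and $\beta(x)=\max_\pi\mu_\pi(x)$.

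**Theorem 5** *Suppose that $\beta(x)\le\kappa\alpha(x)$ at all decision states. In each setting and for every agent, some oblivious opponent forces*

$$\mathbb E[\hat L_T]\ge\frac G{512\kappa}\big(\Phi(P)\sqrt T-NL\big).$$

**Proof:** For a decision state $x$, write $A_x=|\mathcal A(x)|$ and $\epsilon_x=\frac1{128}\sqrt{A_x/(T\beta(x))}$. Reset $\epsilon_x$ to zero if it exceeds $1/(2L)$. Draw actions $a^*(x)$ independently and uniformly, and use (3) with $\theta_t(x,a)=-\epsilon_x\mathbb I_{a\ne a^*(x)}$. Then

$$\hat L_T\ge G\sum_x\alpha(x)\epsilon_x\sum_t\big(1-\pi_t(a^*(x)|x)\big).$$

Fix $x$ and the choices at the other states. Let $Q_a$ be the law of the history when $a^*(x)=a$, and let $Q$ be its law when all actions at $x$ are penalized. Apply (4) with $\gamma=10\epsilon_x^2$ and $M=8T\beta(x)/A_x$. The average of $\mathrm{TV}(Q,Q_a)$ over $a$ is then at most $1/4$. Hence $\mathbb E\sum_t\pi_t(a^*(x)|x)\le T/A_x+T/4\le3T/4$.

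Each state that was not reset thus contributes at least $G\sqrt{T\beta(x)A_x}/(512\kappa)$. A reset state has $\sqrt{T\beta(x)A_x}\le LA_x$. The claim follows from $\Phi\le\sum_x\sqrt{\beta(x)A_x}$, where the sum is over decision states. ■

## 5 Bandit O-SSP with unknown transitions

The agent now knows only the layers, the action sets, $T$, and a confidence level $\delta\in(0,1]$. Set

$$\iota=\ln\frac{4N^2T}\delta,\qquad\lambda=T^{-1/5},\qquad K=20LT^{2/5},\qquad B_1=700LK.$$

**The model.** Let $n_t(e)$ be the largest power of two not exceeding the number of visits to $e$ before episode $t$. Let $\hat P_t(\cdot|e)$ be the empirical law of the first $n_t(e)$ transitions from $e$, and put $h_t(e)^2=\min\{2,2N\iota/n_t(e)\}$. For an unvisited pair, use the uniform law on the next layer and $h_t(e)^2=2$.

Let $\mathcal P_t$ be the set of layered kernels $P'$ with $\mathsf H(P'(\cdot|e),\hat P_t(\cdot|e))\le h_t(e)$ for all $e$. Let $\hat\mu_t$ be the occupancy measure of $\pi_t$ under $\hat P_t$, and define

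$$H_t^2=L\sum_e\hat\mu_t(e)h_t(e)^2,\qquad\tau_t=H_t^2+H_t\sqrt\lambda,\qquad\bar\mu_t(e)=\lambda+\hat\mu_t(e)+H_t^2.$$

**The estimates.** A pair is *open* in episode $t$ if $\hat\mu_t(e)\ge\max\{K/B_t(e),\tau_t\}$, and *closed* otherwise. Let $\pi'_t(\cdot|x)$ be $\pi_t(\cdot|x)$ conditioned on the open actions. Define

$$(J_t'f)(x,a)=f(x,a)-\sum_{a'}\pi'_t(a'|x)f(x,a')$$

at open pairs, and $J'_tf=0$ at closed pairs. Each pair keeps a baseline $m_t(e)\in[0,1]$ and forms a residual $z_t(e)$:

$$m_{t+1}(e)=m_t(e)+\mathbb I_{e\in u_t}\frac{\lambda\,(Y_t-m_t(e))}{\bar\mu_t(e)},\qquad z_t(e)=\mathbb I_{e\in u_t,\ e\text{ open}}\,\frac{Y_t-m_t(e)}{\hat\mu_t(e)}.\tag{6}$$

**The bonuses.** With $\rho_t(x,a)=1-\pi_t(a|x)$, let

$$b_t(e)=\begin{cases}\dfrac{\rho_t(e)/B_t(e)+\tau_t}{\hat\mu_t(e)}&\text{if }e\text{ is open},\\[2mm]1&\text{if }e\text{ is closed},\end{cases}\qquad\bar b_t(x,a)=b_t(x,a)+\sum_{a'}\pi_t(a'|x)b_t(x,a').\tag{7}$$

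Starting from $\tilde v_t(x_L)=0$, compute backwards

$$\tilde q_t(e)=100\,\bar b_t(e)+\Big(1+\frac1L\Big)\max_{P'\in\mathcal P_t}\sum_{x'}P'(x'|e)\tilde v_t(x'),\qquad\tilde v_t(x)=\sum_a\pi_t(a|x)\tilde q_t(x,a).\tag{8}$$

The maximum is that of a linear function over a Hellinger ball, which is a small convex program. All other steps are explicit.

---

**Algorithm 1** O-SSP with unknown transitions and total-reward feedback.

1. For all $e\in\mathcal E$, set $w_1(e)=1$, $m_1(e)=0$ and $B_1(e)=B_1$.
2. For $t=1,\dots,T$:
   - (a) Set $\pi_t(a|x)\propto w_t(x,a)/B_t(x,a)$.
   - (b) Compute $\hat\mu_t$, the open pairs, and the bonuses (7) and (8).
   - (c) Follow $\pi_t$, and observe $u_t$ and $Y_t$.
   - (d) Form $g_t=J'_tz_t+J_tm_t+J_t\tilde q_t$ and apply (1) in every state.
   - (e) Update the baselines by (6), and set $B_{t+1}=B_t+b_t/\iota$.

---

**Theorem 6** *There is an absolute constant $C$ with the following property. For every kernel $P$ and every non-oblivious opponent whose total rewards lie in $[0,L]$, with probability at least $1-\delta$, Algorithm 1 satisfies*

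$$\hat L_T\le CL\,\iota\,\Phi(P)\sqrt T+CL^4N^2\iota^2\big(T^{2/5}+N\big).$$

**Remark:** The algorithm never computes or estimates $\Phi$. The second term does not depend on $P$, and in particular involves no minimal probability. We have not optimized its exponents.

**Proof:** We use repeatedly that adapted variables with $\mathbb E_t\exp(X_t)\le1$ satisfy, for each fixed $s$,

$$\mathbb P\Big[\sum_{t=s}^TX_t>\iota\Big]\le\exp(-\iota).\tag{9}$$

We exclude at most $2NT+N+N^2\le4N^2T$ events below, each of probability at most $\exp(-\iota)$. Their total probability is at most $\delta$. All constants hidden in $\mathcal O(\cdot)$ are absolute.

*Step 1: the policy moves slowly.* By the definition of open pairs, $b_t\le2$. Hence $0\le\tilde q_t\le400\sum_{j<L}(1+1/L)^j\le700L$.

At most one action is played in each state, so $|J_t'z_t(e)|\le1/\hat\mu_t(e)\le B_t(e)/K$ at open pairs. Therefore $|g_t|\le3B_t/K$. Each of the three terms of $g_t$ has mean zero under $\pi_t(\cdot|x)$, so Lemma 3 applies in every state.

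In one episode $\ln(w_t/B_t)$ changes by at most $5/K$, and so $\ln\pi_t$ changes by at most $10/K$. Let $\omega=T^{-2/5}$. It follows that

$$\text{the product of the action probabilities along any trajectory changes by a factor in }[\exp(-\omega/2),\exp(\omega/2)].\tag{10}$$

*Step 2: the model error.* For $j$ samples from a law on at most $N$ points, the divergence of the empirical law from the true one exceeds $y$ with probability at most $(j+1)^N\exp(-jy)$ (Cover and Thomas, 2006, Theorem 11.2.1). Take $y=2N\iota/j$. Outside $NT$ excluded events, we get $P\in\mathcal P_t$ for all $t$.

Let $p_t$ and $\hat p_t$ be the laws of a trajectory of $\pi_t$ under $P$ and under $\hat P_t$. Fix $P'\in\mathcal P_t$, and let $p'$ and $\mu'$ be the corresponding trajectory law and occupancy measure. Consider the hybrid laws that use $\hat P_t$ before layer $l$ and $P'$ from layer $l$ on. Consecutive hybrids have squared distance at most $\sum_{e\text{ in layer }l}\hat\mu_t(e)h_t(e)^2$. The triangle and Cauchy–Schwarz inequalities give

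$$\mathsf H(p',\hat p_t)\le H_t,\qquad\text{and hence}\qquad\big|\sqrt{\mu'(e)}-\sqrt{\hat\mu_t(e)}\big|\le H_t.\tag{11}$$

For $P'=P$, another application of Cauchy–Schwarz gives

$$S_t(e):=\sum_{u\ni e}|\hat p_t(u)-p_t(u)|\le H_t\big(2\sqrt{\hat\mu_t(e)}+H_t\big).\tag{12}$$

Using the hybrids in the opposite order shows that $\mathsf H(p_t,\hat p_t)^2\le\check H_t^2:=L\sum_e\mu_t(e)h_t(e)^2$. The quantities $H_t^2$ and $\check H_t^2$ are the expectations, under $\hat p_t$ and $p_t$, of the same function with values in $[0,2L^2]$. Since $\hat p_t\le2p_t+2(\sqrt{\hat p_t}-\sqrt{p_t})^2$, we obtain $H_t^2\le6L^2\check H_t^2$.

For each $e$ we have $\sum_t\mathbb I_{e\in u_t}h_t(e)^2\le2+4N\iota^2$. A variable $X\in[0,1]$ satisfies $\mathbb E\exp(\mathbb EX/2-X)\le1$. Apply (9) with $X=\mathbb I_{e\in u_t}h_t(e)^2/2$. Outside $N$ excluded events, this gives $\sum_t\mu_t(e)h_t(e)^2\le16N\iota^2$. Thus

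$$\sum_tH_t^2\le D:=96L^3N^2\iota^2,\qquad\sum_t\tau_t\le D+\sqrt D\,T^{2/5}.\tag{13}$$

*Step 3: the first-order bias telescopes.* Let $d_t=U_t-m_t\in[-1,1]$, and define

$$c_t=\frac{\hat\mu_t-\mu_t}{\bar\mu_t},\qquad f_t=\frac{c_t\,\mu_t\,d_t}{\bar\mu_t}=\frac{c_t}\lambda\,\mathbb E_t[m_{t+1}-m_t].$$

Step 4 will show that $f_t$ is the main part of the bias of our estimate. By (11) and (12),

$$|c_t|\le S_t/\bar\mu_t\le3\min\{1,H_t/\sqrt\lambda\},\qquad\mu_t\le2\bar\mu_t,\qquad|f_t|\le6.$$

We claim that for every pair $e$,

$$\sum_t(J_tf_t)(e)\le\mathcal O\big(N\sqrt{\iota D}\,T^{2/5}\big).\tag{14}$$

Fix $e=(x,a)$ and $e'=(x,a')$, and put $\psi_t=(\mathbb I_{a=a'}-\pi_t(a'|x))\,c_t(e')$. The left-hand side of (14) is the sum over $a'$ of

$$\frac1\lambda\sum_t\psi_t\,\mathbb E_t[m_{t+1}(e')-m_t(e')].\tag{15}$$

We first remove the conditional expectations. The coefficients $\psi_t$ are predictable, and $\sum_t\psi_t^2\le9D/\lambda$. Apply Hoeffding's lemma with the fixed parameter $\sqrt{\iota\lambda/D}$, followed by (9). Outside $N^2$ excluded events, the sum in (15) exceeds $\sum_t\psi_t(m_{t+1}(e')-m_t(e'))$ by at most $6\sqrt{\iota D/\lambda}$.

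Since $m_t\in[0,1]$ and $m_1=0$, summation by parts gives

$$\sum_t\psi_t\big(m_{t+1}(e')-m_t(e')\big)\le3+\sum_{t<T}|\psi_{t+1}-\psi_t|.$$

The model $(\hat P_t,h_t)$ changes at most $2N\iota$ times, and each change contributes at most $6$ to the last sum.

At any other time, $p_t(u)$ and $\hat p_t(u)$ are multiplied by *the same* factor, which is bounded by (10). So $\hat\mu_t(e')-\mu_t(e')$ changes by at most $\omega S_t(e')$. Moreover, $\bar\mu_t(e')$ and $\pi_t(a'|x)$ change by factors in $[\exp(-\omega/2),\exp(\omega/2)]$. Consequently

$$|\psi_{t+1}-\psi_t|\le4\omega\,\frac{S_t(e')}{\bar\mu_t(e')}\le\frac{12\,\omega H_t}{\sqrt\lambda}.$$

Since $\sum_tH_t\le\sqrt{TD}$, expression (15) is at most

$$\frac1\lambda\Big(3+12N\iota+12\omega\sqrt{TD/\lambda}+6\sqrt{\iota D/\lambda}\Big)=\mathcal O\big(\sqrt{\iota D}\,T^{2/5}\big).$$

Summing over $a'$ proves (14).

*Step 4: the bonuses cover the remaining bias and the variance.* We omit the index $t$ and write $\mathbb E$ for $\mathbb E_t$. We show that at every pair,

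$$JU\le\mathbb E[J'z]+Jm+Jf+44\,\bar b,\qquad\frac{5\,\mathbb E[(J'z)^2]+3(Jm)^2}B\le23\,b.\tag{16}$$

Consider an open pair at a state $x$. Let $R=\mu/\hat\mu$, which is the same for all actions at $x$, and let $s=\hat\mu/\bar\mu$. Since $H^2\le\hat\mu$, inequality (12) gives $|1-R|\le3H/\sqrt{\hat\mu}\le3$. We have $\mathbb Ez=Rd$ and $f=(1-R)Rs^2d$. Therefore

$$|d-f-\mathbb Ez|\le|1-R|\,|1-Rs^2|\le|1-R|^2+2|1-R|\,\frac{\lambda+H^2}{\bar\mu}\le\frac{15H^2+3H\sqrt\lambda}{\hat\mu},$$

where the last step uses $\bar\mu\ge2\sqrt{\lambda\hat\mu}$ and $\bar\mu\ge\hat\mu$.

Let $\chi=d-f-\mathbb Ez$ on open pairs and $\chi=0$ on closed pairs. We have just shown that $|\chi|\le15\min\{1,b\}$. Also,

$$J(d-f)-\mathbb E[J'z]=(J-J')(d-f-\chi)+J\chi.$$

For any function bounded in absolute value by $M$, applying $J-J'$ gives at $(x,a)$ a value of at most

$$2M\big(\mathbb I_{(x,a)\text{ closed}}+\pi(\text{closed actions}\mid x)\big).$$

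Here $M=22$, and $b=1$ on closed pairs. So the first term is at most $44$ times the part of $\bar b$ that comes from closed pairs. The second term is at most $15$ times the part that comes from open pairs. Since $U=m+d$, this proves the first inequality of (16).

For the second, $|Jm|\le\rho$ everywhere. At an open pair $(x,a)$,

$$\mathbb E[(J'z)^2]\le R\sum_{a'\text{ open}}\frac{(\mathbb I_{a=a'}-\pi'(a'|x))^2}{\hat\mu(x,a')}=R\,\frac{1-\pi'(a|x)}{\hat\mu(x,a)}\le\frac{4\rho(x,a)}{\hat\mu(x,a)},$$

which gives the claim there. At a closed pair, $J'z=0$ and $b=1$.

*Step 5: the regret in a single state.* Fix a pair and let $X=J'_tz_t/B_t$, so that $|X|\le1/20$. Then $\exp(-X+3X^2)\le1-X+5X^2$. By (9), outside $NT$ excluded events, for all pairs and all $s$,

$$\sum_{t=s}^T\Big(\frac{\mathbb E_t[J'_tz_t]-J'_tz_t}{B_t}+\frac{3(J_t'z_t)^2-5\mathbb E_t[(J'_tz_t)^2]}{B_t^2}\Big)\le\iota.$$

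Add the inequality of Lemma 3, and bound $g_t^2$ by three times the sum of the squares of its three terms. This gives $\sum_{t\ge s}y_t/B_t\le2\iota$, where

$$y_t=\mathbb E_t[J'_tz_t]+J_tm_t+J_t\tilde q_t-\frac{5\mathbb E_t[(J'_tz_t)^2]+3(J_tm_t)^2+3(J_t\tilde q_t)^2}{B_t}.$$

By (2), we have $\sum_ty_t\le2\iota B_T\le2\iota B_1+2\sum_tb_t$.

Let $\epsilon=3/K$. Since $|J_t\tilde q_t|\le700L=B_1/K$, we have $3(J_t\tilde q_t)^2/B_t\le\epsilon(\tilde q_t+\tilde v_t)$. Together with (16), this shows that for every $e=(x,a)$,

$$\sum_t\Big[(J_tU_t)(e)+(1-\epsilon)\tilde q_t(e)-(1+\epsilon)\tilde v_t(x)-69\,\bar b_t(e)\Big]\le2\iota B_1+\sum_t(J_tf_t)(e).\tag{17}$$

*Step 6: combining the states.* Let $\pi$ be any policy. As $\epsilon\le3/(20L)$, we have $(1-\epsilon)(1+1/L)\ge1+\epsilon$ and $100(1-\epsilon)\ge69$. We also have $P\in\mathcal P_t$ and $\tilde v_t\ge0$. So (8) and the flow equations for $\mu_\pi$ give

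$$\sum_{x,a}\mu_\pi(x,a)\big[(1-\epsilon)\tilde q_t(x,a)-(1+\epsilon)\tilde v_t(x)-69\,\bar b_t(x,a)\big]\ge-2\tilde v_t(x_0).$$

Multiply (17) by $\mu_\pi(e)$ and sum over $e$, noting that $\sum_e\mu_\pi(e)=L$. By Lemma 1 and (14),

$$\frac{\hat L_T}L\le2\sum_t\tilde v_t(x_0)+2L\iota B_1+\mathcal O\big(LN\sqrt{\iota D}\,T^{2/5}\big).\tag{18}$$

*Step 7: the cost of the bonuses.* The maximizers in (8) form a kernel in $\mathcal P_t$. Let $\mu'$ be the occupancy measure of $\pi_t$ under this kernel. Then $\tilde v_t(x_0)\le600\sum_e\mu'(e)b_t(e)$. By (11), $\mu'\le2\hat\mu_t+2H_t^2$. Hence

$$\sum_t\tilde v_t(x_0)=\mathcal O\Big(ND+\sum_e\sum_t\hat\mu_t(e)b_t(e)\Big).\tag{19}$$

Fix a pair $e$. Since $B_{t+1}\le2B_t$ and $B_{T+1}\le(T+1)B_1$,

$$\sum_t\frac{b_t}{B_t}=\iota\sum_t\frac{B_{t+1}-B_t}{B_t}\le2\iota\ln(T+1)\le2\iota^2.$$

When $e$ is closed, $\hat\mu_tb_t\le Kb_t/B_t+\tau_t$. When it is open, $\hat\mu_tb_t=\rho_t/B_t+\tau_t$, and (7) gives $\rho_t/B_t\le\sqrt{\rho_t\hat\mu_t}\,\sqrt{b_t/B_t}$. By (11), we also have $\rho_t\hat\mu_t\le2\varphi_{\pi_t}+2H_t^2$. The Cauchy–Schwarz inequality now yields

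$$\sum_t\hat\mu_t(e)b_t(e)\le2\iota\sqrt{\sum_t\varphi_{\pi_t}(e)}+2\iota\sqrt D+2K\iota^2+\sum_t\tau_t.$$

By Lemma 2(i), the first terms sum over $e$ to at most $2\iota\Phi\sqrt T$. By (13), all other terms in (18) and (19) add up to $\mathcal O(L^3N^2\iota^2(T^{2/5}+N))$. Multiplying by $L$ completes the proof. ■

Algorithm 1 can be run in all three settings of Section 4, because in each of them the total reward is observed and lies in $[0,L]$.

**Corollary 7** *Let $\mathcal R_T(P)$ be the minimax expected regret against non-oblivious opponents, for agents that know $P$. Run Algorithm 1 with $\delta=1/T$. For every $P$ and $T$ with*

$$\Phi(P)\sqrt T\ge L^3N^2\iota\,(T^{2/5}+N),$$

*its worst-case expected regret on $P$ is*

- *$\mathcal O(\iota)\,\mathcal R_T(P)$ in setting (A),*
- *$\mathcal O(\iota L)\,\mathcal R_T(P)$ in setting (B),*
- *$\mathcal O(\iota\,\nu^{3/2})\,\mathcal R_T(P)$ in setting (C).*

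**Proof:** Under the stated condition, Theorem 6 gives expected regret $\mathcal O(L\iota\Phi\sqrt T)$. The condition also implies $\Phi\sqrt T\ge2NL$, so Theorem 4 gives $\mathcal R_T(P)\ge G\Phi\sqrt T/1024$. ■

## 6 Examples

A single state with $A$ actions has $\Phi=\sqrt{A-1}$, and a chain of $L$ binary choices has $\Phi=L$. In general, the Cauchy–Schwarz inequality gives

$$\Phi\le\sqrt{LN}\qquad\text{and}\qquad\Phi\le\sum_{x\ne x_L}\sqrt{\beta(x)(|\mathcal A(x)|-1)}.$$

With two actions per state we also have $\Phi\le\sum_{l<L}\sqrt{|\mathcal X_l|}$. States without a choice therefore add no terms to $\Phi$, and states that no policy reaches often add little. The algorithm does not need to be told which states are hard to reach.

The gain over the worst-case rate can be polynomial. Take $m$ single-state layers followed by a layer of $m^2$ states, with two actions everywhere. Then $\Phi\le2m$, whereas $\sqrt{LN}\ge m^{3/2}$.

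Next, let the initial state have $A$ actions, each leading to an unknown distribution over the same $M$ two-action states. The kernel has $A(M-1)$ free parameters, yet $\Phi\le\sqrt A+\sqrt M$. The cost of estimating these parameters appears only in the lower-order term.

Finally, the $n\times n$ grid world of Neu et al. (2010) has $\Phi\le2n^{3/2}$ for any slip probabilities. For the probabilities used in their experiment, $1/\alpha$ and $\kappa$ grow exponentially in $n$.

## 7 Conclusions and future work

With total-reward feedback and a non-oblivious opponent, the number $\Phi(P)$ determines the long-run regret of each loop-free problem up to a logarithm. One learner per state attains this rate without prior knowledge of $P$. The step that makes this possible is Step 3 in the proof of Theorem 6. It needs only a slowly moving policy and a rarely updated model with square-summable errors, so it may be useful in other problems where importance weights are estimated.

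Four questions remain open in this paper.

1. The second term of Theorem 6 dominates until $T$ is a high-degree polynomial in $N$, and we do not know how much of it is necessary.
2. For oblivious opponents and large $\kappa$ we have no matching lower bound, and the correct rate may be smaller than $L\Phi\sqrt T$.
3. In setting (B) a factor $L$ separates our bounds. The worst-case rates quoted in Section 1 show that knowing the kernel can be worth a factor $\sqrt L$ there.
4. Our learning rates never increase, so the proof does not cover competition with switching policies.
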